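# Complete criteria for causal identifiability in simple Chain Event Graphs with a persistent hidden confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We give necessary and sufficient conditions for causal identifiability in a simple (uncoloured) Chain Event Graph, with or without cycles. Paths are fully observed, and a hidden state, fixed for each unit, acts arbitrarily at a specified set of positions. We assume positive edge probabilities and a rank condition, which is automatic without cycles and holds whenever the units' edge probabilities have a joint density.

The main theorem is a polynomial-time test, on the topology of the unmanipulated graph, which decides whether the probability of a manipulated path is identifiable. We also obtain complete polynomial-time criteria for the whole manipulated distribution when the positions are strongly connected, and for a single outcome event when the graph is acyclic. Cycles give a further route to identification, the Revolving Door. It identifies some effects which no finite set of observed probabilities determines.

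*Keywords:* causal identifiability, causal manipulation, Chain Event Graph, hidden confounder, mixture of Markov chains, Revolving Door theorem

## 1. Introduction

This paper asks when the effect of a manipulation can be recovered from an idle system which is asymmetric, possibly recurrent, and subject to unmeasured confounding. For Causal Bayesian Networks the identification problem has a complete graphical answer [13, 16, 21]. With context-specific independences the problem is NP-hard [22]. Sound procedures exist [3, 22], as does a complete one for contexts formed from observed root variables [15].

The Chain Event Graph (CEG) [17] describes an asymmetric process through the paths which a unit may follow, and its dynamic version [2] lets the unit revisit a position. A Back Door theorem for CEGs was proved in [20]. Thwaites [18] generalised it and added two Front Door theorems. These results give sufficient conditions, and [18] closes by asking for necessary and sufficient ones which depend only on the topology of the unmanipulated CEG.

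We answer this question for simple CEGs [19] in which the whole path is recorded and the confounder stays fixed along it. The confounder may take any number of values. We assume positivity and, where there are cycles, a generic rank condition. The main result, Theorem 2, decides for any such graph whether the probability of a given manipulated path is identifiable. For a single outcome event our criterion is topological on acyclic graphs (Theorem 4), but only algebraic on general ones (Theorem 3).

That repetition can overcome a fixed confounder is an old idea. It underlies work on multiple spells [12], panels [4], exchangeable data [10] and hierarchical causal models [23]. Mixtures of recurrent Markov chains are characterised in [6], and finite mixtures are identified in [11]. The closest causal model is the *global confounder* of [14], where finitely many hidden classes are separated by clustering long trajectories.

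Our paths are finite, and when they end depends on both the treatment and the confounder. Repetition then identifies some effects and not others. For example, a treatment offered repeatedly until death has an unidentifiable effect on survival. If a binary instrument is drawn afresh before each offer, and has some influence on every unit, the population effect is identifiable without monotonicity or homogeneity. One use of the instrument gives only bounds in general [1].

Section 2 sets out the model, and Section 3 introduces the Revolving Door theorem. The complete test is in Section 4. Section 5 treats single outcome events, and Section 6 discusses what remains open.

## 2. Definitions and notation

Let $C$ be a finite directed graph with root $w_0$ and sink $w_\infty$, in which every vertex lies on a $w_0\to w_\infty$ path. Cycles, loops and parallel edges are allowed, and paths may repeat edges. The vertices other than $w_\infty$ are *positions*. The graph is simple in the sense of [19]: distinct positions are not required to share probabilities.

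**Definition 1. (Confounded CEG)** Each position is declared *confounded* or *free*, those with only one outgoing edge being free. Let $\Theta$ be the set of assignments $\theta$ of positive transition probabilities to the edges leaving confounded positions. A *model* consists of a probability measure $\mu$ on $\Theta$, and positive transition probabilities $\rho$ on the edges leaving free positions. A unit draws $\theta$ from $\mu$ once, and then moves from $w_0$ to $w_\infty$ as a Markov chain with probabilities $(\theta,\rho)$. Its path is observed and $\theta$ is not.

When $\mu$ has finite support, this is a coloured CEG whose unobserved first edge selects a copy of $C$, with the copies of each free position lying in one stage. The smoking example of [18] has this form.

For a vector $n$ of non-negative integers, indexed by the edges leaving confounded positions, write $\theta^n=\prod_e\theta_e^{n_e}$. The *weight* $\theta^\lambda$ of a path $\lambda$ is this monomial with $n$ counting the steps of $\lambda$, and $\rho^\lambda$ is defined likewise. If $\Lambda(\lambda)$ is the event that a unit's path begins with $\lambda$, then

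$$\pi(\Lambda(\lambda))=\rho^\lambda\int\theta^\lambda\,d\mu. \tag{2.1}$$

Ratios of these probabilities give $\rho$. So knowing the idle distribution is the same as knowing $\rho$ and the integrals of the weights of all $w_0\to w_\infty$ paths.

### 2.1. Manipulated CEGs

**Definition 2. (Manipulation)** A manipulation replaces the transition probabilities at a set $W$ of positions, on every visit, by known probabilities $q$. The graph $\hat C$ is obtained by deleting the edges with $q_e=0$.

This includes the singular manipulations of [18]. For a path $\lambda$ from $w_0$ in $\hat C$, the manipulated probability is

$$\hat\pi(\Lambda(\lambda))=c\int\theta^{n(\lambda)}\,d\mu. \tag{2.2}$$

Here $c>0$ is determined by $\rho$ and $q$, and $n(\lambda)$ counts the unmanipulated steps from confounded positions. Formula (2.2) also holds for manipulations which depend on the observed history, so Theorems 1 and 2 apply to these too.

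In Section 3.1 we define an open set $\Theta^\circ\subseteq\Theta$ of *regular* values, whose complement is Lebesgue null. A model is regular if $\mu(\Theta^\circ)=1$.

**Definition 3. (Identifiability)** A quantity is identifiable if it has the same value in any two regular models with the same idle distribution. A bounded function $F(\theta)$ is identifiable if $\int F\,d\mu$ is. A manipulation is identifiable if all the probabilities (2.2), and hence all its effects, are.

## 3. The Revolving Door theorem

### 3.1. Rooms

A *component* $K$ is a strongly connected component of the graph on the positions. Its *exits* are the edges leading out of it, and its *nodes* are its positions together with its exits. For an edge $e$ starting in $K$, let $e^-$ be its tail. Let $e^+$ be its head if this lies in $K$, and the node $e$ otherwise.

**Definition 4. (Closure and rooms)** A *selection* in $K$ retains one edge at each confounded position and all edges at free positions. Joining $e^-$ to $e^+$ for each retained edge, and ignoring directions, divides the nodes into connected *clusters*. For a set $S$ of nodes, let $b(S)$ be the least number of clusters disjoint from $S$, over all selections. Put

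$$\mathrm{cl}(S)=\{v: b(S\cup\{v\})=b(S)\}.$$

The sets $\mathrm{cl}(\{v\})$ are the *rooms* of $K$.

To compute $b(S)$, contract $S$ and the edges from free positions, and find a largest forest using at most one edge from each confounded position. This is a matroid intersection problem, solvable in polynomial time [7]. The same construction underlies hypergraphic matroids [8].

Call a real function $g$ on the nodes *harmonic* for $\theta$ if

- $g(w)=\sum_{e^-=w}\theta_e\,g(e^+)$ at every confounded position $w$, and
- $g(e^-)=g(e^+)$ for every edge leaving a free position.

Let $H_\theta$ be the space of harmonic functions, and $H_\theta(S)$ the subspace vanishing on $S$. Let $\Theta_K^\circ$ be the set of values of $\theta$ on $K$ for which $\dim H_\theta(S)=b(S)$ for every $S$. The regular set is $\Theta^\circ=\prod_K\Theta_K^\circ$.

**Lemma 1.** *The set $\Theta_K^\circ$ is the complement of a proper algebraic set. For $\theta\in\Theta_K^\circ$, we have $v\in\mathrm{cl}(S)$ iff the linear form $g\mapsto g(v)$ on $H_\theta$ is a combination of the forms $g\mapsto g(s)$, $s\in S$. Nodes in the same room give equal forms, and nodes in different rooms give non-proportional ones.*

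So the rooms partition the nodes, and we may write $g(a)$ for the value of a harmonic function on a room $a$. If $K$ has no cycle, or only one exit, every $\theta$ is regular on $K$.

For a positive $h\in H_\theta$, put $\theta^h_e=\theta_e\,h(e^+)/h(e^-)$. This is Doob's $h$-transform, the operation which also produces the conditioned CEG of [18]. The set of all $\theta^h$ is the *fibre* of $\theta$. The next lemma adapts a classical fact (see [5]).

**Lemma 2.** *The fibre of a regular value consists of regular values. Two values lie in one fibre iff they give the same weight to every directed cycle in $K$.*

A Borel function of the cycle weights of $K$ is called *invariant*. A continuous function on $\Theta_K^\circ$ which is constant on fibres is invariant, since on each compact set it is a continuous function of the cycle weights.

For each position $v$ and exit $e$ of $K$, fix a path which starts at $v$, visits every position of $K$, and leaves by $e$. Its weight $m_{v,e}$ satisfies

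$$m_{v,e}(\theta^h)=m_{v,e}(\theta)\,h(e)/h(v), \tag{3.1}$$

as does the weight of any other path from $v$ which ends with $e$.

### 3.2. A sufficient condition

Call an edge $e$ *revolving* if $e^-$ and $e^+$ are in the same room.

**Theorem 1. (Revolving Door theorem)** *In a confounded CEG, a manipulation is identifiable if every edge to which it gives positive probability is revolving.*

The proofs of the lemmas and theorems are collected in the appendix.

**Example 1. Repeated repairs**

At $w_0$ a machine receives repair $x_1$, with probability $\alpha$, or repair $x_0$. These lead to $w_1$ and $w_2$, where the result is recorded. A good result $y$ has probability $\gamma$ at $w_1$. All edges from $w_1$ and $w_2$ lead to $w_3$. From there the machine returns to $w_0$, with probability $r$, or is scrapped. All four positions are confounded.

There is one exit, and so one room. Every manipulation is therefore identifiable. To see this explicitly, let $p_{k,i}$ be the idle probability that the first $k$ repairs are $x_0$, the next is $x_1$ with result $y$, and at least $i$ more follow. Then $p_{k,i}=\int((1-\alpha)r)^k\alpha\gamma r^i\,d\mu$. Expanding $r^{-k}$ in powers of $1-r$ gives the chance of a good result from an imposed first repair $x_1$:

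$$\int\gamma\,d\mu=p_{0,0}+\sum_{k\ge1}\sum_{j\ge0}\binom{k+j-1}{j}\left[\sum_{i=0}^{j}(-1)^i\binom ji p_{k,i}\right].$$

No finite set of idle probabilities would suffice. As $\alpha\to0$, the probability of any event given $\theta$ has a limit which does not involve $\gamma$. So $\gamma$ is not a linear combination of $1$ and finitely many such probabilities. Hence two finitely supported measures agree on those events and differ in $\int\gamma\,d\mu$. In particular no finite Back Door or Front Door partition identifies this effect.

## 4. A complete criterion

### 4.1. The backward test

By (2.2), we must decide which monomials $\theta^n$ are identifiable.

Fix a component $K$. List the room of $e^-$, $n_e$ times, for each edge $e$ leaving a confounded position of $K$. List the rooms of the nodes $e^+$ in the same way, and cancel entries common to the two lists. What remains are the *origins* $a_1,\dots,a_k$ and the *destinations* $z_1,\dots,z_k$ of $n$ in $K$, where $k\ge0$. The factor of $\theta^n$ belonging to $K$ satisfies

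$$(\theta^h)^n=\theta^n\,\Phi(h),\qquad \Phi(h)=\prod_{i=1}^k\frac{h(z_i)}{h(a_i)}. \tag{4.1}$$

**Definition 5. (Admissible and sure)** Let $E$ be a set of exits of $K$, and $A=\mathrm{cl}(E)$.

1. The vector $n$ is *admissible* if its origins are distinct and, for each $i$, the destinations can be numbered so that $z_i\subseteq\mathrm{cl}(E\cup a_i)$ and $z_j\subseteq\mathrm{cl}(a_i\cup a_j)$ for all $j\ne i$.
2. It is *sure* if, whenever $e^-\in K$ and $n_e>0$, we have $e^-\notin A$ and $f^+\in A$ for every other edge $f$ leaving $e^-$.

Both conditions hold if $n$ vanishes on $K$. Informally, $n$ is sure if each of its steps is the only way to avoid $A$.

Number the components $K_1,\dots,K_M$ so that edges between them go forwards. The test works through them from last to first. It carries a set $D$ of vertices, called the *base*, from which the relevant later part of the monomial can be recovered. Exits are dropped whenever a set of nodes is used in a base.

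**Definition 6. (Backward test)** Start with $D=\{w_\infty\}$. At component $K$, let $E$ be the set of exits whose heads lie in $D$, and let $A=\mathrm{cl}(E)$. If $n$ is not admissible, the run fails. Otherwise replace $D$ by any one of the following:

1. an origin $a_i$;
2. $D\cup A$, provided $n$ is sure;
3. $A$, provided $n$ is not sure and no origin or destination lies in $A$.

At least one move is always available. A run also fails if $w_0\notin D$ after $K_1$. The vector $n$ *passes* if no run fails.

**Theorem 2. (Identification theorem)** *In any confounded CEG, $\theta^n$ is identifiable over regular models iff $n$ passes the backward test. If it does not pass, two regular models with finitely many hidden values have the same idle distribution and different values of $\int\theta^n d\mu$. The test can be carried out in polynomial time.*

**Corollary 1.** *A manipulation as in Definition 2 is identifiable iff $n(\lambda)$ passes for every path $\lambda$ from $w_0$ in $\hat C$. This is decidable.*

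*Proof.* The first statement follows from (2.2). Record for each path its last vertex, the support of $n(\lambda)$, and its origins and destinations in each component. This record determines the result of the test, and the records of the path's one-step extensions. Explore the records breadth first. A repeated origin means failure, and there are only finitely many records without one. □

### 4.2. Graphs with one component

Call a confounded, unmanipulated position a *door* if at least one of its edges is not revolving.

**Corollary 2.** *Suppose that $C$ has one component. A manipulation is identifiable iff, along every path from $w_0$ in $\hat C$,*

1. *the first door visited lies in the room of $w_0$, and*
2. *each later visit to a door takes place in the room which the path entered on its step from the previous door.*

*Proof.* Here $E$ contains all the exits, and $A$ contains all the nodes by the maximum principle. So $n$ passes iff its list of origins is empty or consists of the room of $w_0$, once.

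Only steps from doors contribute to the lists. Under conditions 1 and 2 these contributions telescope, and $n$ passes.

Otherwise stop a path at the first offending door $v$, and extend it by an edge which is not revolving. The lists reduce to two origins, the rooms of $w_0$ and $v$, and two destinations, neither of which is the room of $v$. So the room of $v$ survives cancellation, and does so twice if it contains $w_0$. The test fails. □

Once the rooms are known, these conditions are checked in polynomial time by graph search.

**Example 2. Treatment until death**

At $w_0$ a patient is treated with probability $\alpha$, and moves to $w_1$, or is untreated and moves to $w_2$. At $w_i$ the patient survives and returns to $w_0$ with probability $s_i$, or dies. All three positions are confounded, and each node is a room by itself.

Imposing treatment violates condition 1 at $w_1$. For an explicit witness, compare the population with $(\alpha,s_1,s_2)=(\tfrac12,\tfrac12,\tfrac12)$ with the equal mixture of $(\tfrac13,\tfrac34,\tfrac38)$ and $(\tfrac23,\tfrac38,\tfrac34)$. Both cycles have weight $\tfrac14$ throughout, and $\alpha$ has mean $\tfrac12$ in each population, so the idle distributions agree. The probabilities of surviving one imposed treatment are $\tfrac12$ and $\tfrac9{16}$.

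Now let $w_0$ be a free position at which an instrument is drawn. It leads to confounded positions $u_0$ and $u_1$, where treatment has probabilities $\alpha_0$ and $\alpha_1$. The selection which retains $u_0\to w_1$, $u_1\to w_2$ and both exits has one cluster. So there is one room, and every manipulation is identifiable. Regularity says exactly that $\alpha_0\ne\alpha_1$ for almost every patient. The sign of the difference may vary between patients.

**Example 3. A treatment given only once**

Take the second graph of Example 2, but let $w_1$ and $w_2$ represent the proposal of two different operations. A patient who declines returns to $w_0$. One who accepts operation $i$ moves to a confounded position $t_i$, where a final outcome is recorded.

If operation 1 is imposed, $n$ consists of one edge leaving $t_1$. The only move at $t_1$ gives $D=\{t_1\}$. In the cyclic component, the closure of the exit to $t_1$ contains every node, so move 2 puts $w_0$ in $D$. The population effect is identifiable, although each patient has just one operation and one outcome, and every decision and outcome is confounded.

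## 5. Single outcome events

Let $Y$ be a set of edges, and $\Lambda_y$ the event that the path uses one of them. This includes the outcome events of [18]. The sum $\hat\pi(\Lambda_y)$ may be identifiable when its terms are not.

### 5.1. An algebraic criterion for all graphs

Fix a component $K$ and a base $D$, with $E$ and $A$ as in Definition 6, and fix $\theta^*\in\Theta_K^\circ$. For each room $a$ containing a position, write $m_{a,e}$ for $m_{v,e}$ with some fixed position $v\in a$. Choose a minimal $B_a\subseteq E$ with $\mathrm{cl}(B_a\cup a)=\mathrm{cl}(E\cup a)$. We attach a new base, called a *label*, to each of the following spaces of continuous functions on $\Theta_K^\circ$.

| Space | Members | Label |
|---|---|---|
| $P_{\rm const}$ | constants | $D\cup A$ |
| $P_{\rm inv}$ | invariant functions vanishing at $\theta^*$ | $A$ |
| $P_a$ | $\sum_{e\in B_a}\varphi_e m_{a,e}$, with each $\varphi_e$ continuous and invariant | $a$ |
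| $P_\emptyset$ | any linear complement of the sum $R$ of the spaces above | $\emptyset$ |

Lemma 4 in the appendix shows that the sum is direct, so each space has a projection.

A *chain* chooses one space $P_j$ for each component $K_j$, from last to first. The base for $K_M$ is $\{w_\infty\}$, and the base for $K_j$ is the label of $P_{j+1}$. The chain is *bad* if the label of $P_1$ does not contain $w_0$. Projection on a chain is the tensor product of the projections on its spaces.

**Theorem 3. (Algebraic criterion)** *Let $F$ be a finite sum of products $F_1\cdots F_M$, with each $F_j$ bounded and continuous on $\Theta_{K_j}^\circ$. Then $F$ is identifiable iff its projection on every bad chain is zero. Any failure is witnessed by two regular models with finitely many hidden values.*

For each $\rho$, the manipulated probability of $\Lambda_y$ given $\theta$ has this form: sum over the exits taken before the first edge of $Y$. The effect is identifiable iff the criterion holds for every $\rho$.

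### 5.2. A topological criterion for acyclic graphs

Now let $C$ be acyclic, so that every model is regular. For a position $t$, let $D_t$ be the smallest set which contains

- the position $t$,
- every free position with *some* edge into $D_t$, and
- every confounded position with *all* its edges into $D_t$.

This is the usual attractor of a reachability game. It consists of the positions from which an analyst who moves at free positions can force a visit to $t$, against an opponent who moves at confounded ones.

In $\hat C$, redirect the edges of $Y$ to a second sink $w_y$. Obtain $\hat C_t$ by also deleting the edges which, in $C$, enter $D_t$ from a confounded, unmanipulated position outside $D_t$.

A *fork* at $w$ towards a vertex $x$ is a pair of paths which leave $w$ by different edges and share no other position. One must end at $x$, and the other at a sink different from $x$.

**Theorem 4. (Acyclic criterion)** *In an acyclic confounded CEG, $\hat\pi(\Lambda_y)$ is identifiable for all positive choices of $q$ on $\hat C$ iff no confounded, unmanipulated position $t$ satisfies both of the following.*

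*(a) In $\hat C$ there is a fork at $t$ towards $w_y$.*

*(b) Either $w_0\notin D_t$ and $\hat C_t$ contains a path from $w_0$ to $t$; or $\hat C_t$ contains a fork towards $t$ at some confounded, unmanipulated $w\notin D_t$ which is reachable from $w_0$ in $\hat C$.*

For a singular manipulation there is only one choice of $q$. Forks are found by a maximum flow computation, so the criterion takes polynomial time. In the smoking example of [18], each outcome position $t$ has all its ancestors in $D_t$. So (b) fails, as the Front Door theorem requires.

The decision problem is P-complete, by reduction from monotone circuit evaluation [9]. Make AND gates confounded and OR gates free, with edges leading to their inputs. Replace true inputs by a confounded outcome position $t$, and false ones by $w_\infty$. Add a confounded root with edges to the output gate and to $t$, and manipulate it to $t$. The effect is identifiable iff the circuit is true.

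## 6. Discussion

For simple CEGs with a persistent confounder, the identifiability of manipulated paths over regular models depends only on topology. Without cycles the relevant notion is forcing in a game. With cycles it is the closure of Definition 4, which reduces to one step of that game at a position lying on no cycle.

We have not found a topological form of Theorem 3 for single outcome events on graphs with cycles. Nor have we treated confounded positions which share a stage, unrecorded parts of a path, or a hidden state which changes over time. Finally, Revolving Door formulas use the probabilities of arbitrarily long paths, so their rates of estimation need separate study.

## Appendix A.

We prove Theorem 3 before Theorem 2, which depends on it.

**Proof of Lemma 1:** The space $H_\theta(S)$ is the kernel of a matrix with one row for each defining equation. The probabilities at a confounded position enter only its own row, and do so affinely. So a minor vanishes identically iff it vanishes at every extreme point of the product of simplices, that is, at every selection.

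At a selection, the kernel consists of the functions which are constant on clusters and zero on those meeting $S$. Hence the least dimension of the kernel is $b(S)$, and it is attained off a proper algebraic set.

For regular $\theta$ it follows that $v\in\mathrm{cl}(S)$ iff $H_\theta(S\cup\{v\})=H_\theta(S)$, which is the second claim. The last holds because $1\in H_\theta$, so proportional forms are equal. □

**Proof of Lemma 2:** The map $g\mapsto g/h$ carries $H_\theta(S)$ onto $H_{\theta^h}(S)$, so regularity is preserved. Cycle weights are preserved by telescoping.

Conversely, suppose that $\theta$ and $\theta'$ have equal cycle weights. Put $r_e=\theta'_e/\theta_e$, with $r_e=1$ at free positions. Define $h(v)$ as the product of the $r_e$ along a path from a fixed position to the node $v$. Strong connectivity makes this independent of the path, and $r_e=h(e^+)/h(e^-)$. Since $\theta'$ sums to one at each confounded position, $h$ is harmonic. □

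For a vertex $v$, let $V_v$ be the smallest linear space of bounded functions on $\Theta^\circ$ which contains the weights of all $v\to w_\infty$ paths and is closed under uniformly bounded pointwise limits of sequences. Thus $V_{w_\infty}$ consists of the constants. By (2.1) and dominated convergence, every member of $V_{w_0}$ is identifiable.

**Lemma 3.** *Let $v$ be a position of $K$ and $E$ a set of exits. Suppose that $\beta\in V_u$ for every head $u$ of an edge in $E$. If $F=\sum_{e\in E}\varphi_e m_{v,e}$ is bounded and each $\varphi_e$ is invariant, then $F\beta\in V_v$.*

*Proof.* Any cycles of $K$ can be spliced into the path which defines $m_{v,e}$. So $\varphi\, m_{v,e}\beta\in V_v$ when $\varphi$ is a polynomial in the cycle weights and $\beta$ is the weight of a path from the head of $e$ to $w_\infty$. The monotone class theorem extends this to bounded invariant $\varphi$, and the minimality of $V_u$ extends it to all $\beta\in V_u$. In general, multiply $F$ by the indicator of $\{\max_e|\varphi_e|\le N\}$ and let $N\to\infty$. □

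**Proof of Theorem 1:** The probability $\theta_f$ of a revolving edge is invariant. Suppose that a $w_0\to w_\infty$ path enters $K$ at $v$ and leaves by $e$. After the manipulated steps are removed, its factor in $K$ still satisfies (3.1). This factor is therefore an invariant multiple of $m_{v,e}$, and it is bounded. Applying Lemma 3 backwards along the path gives $\theta^{n(\lambda)}\in V_{w_0}$.

If $\lambda$ stops short of $w_\infty$, write $\theta^{n(\lambda)}=\sum_{\lambda'}\rho^{\lambda'}\theta^{\lambda'}\theta^{n(\lambda)}$, summing over its idle completions. Each term lies in $V_{w_0}$ by the same argument, and the partial sums are at most 1. □

**Lemma 4.** *In the setting of Section 5.1:*

*(i) On each fibre, the functions $1$ and $m_{a,e}$ $(e\in B_a)$ are linearly independent.*

*(ii) A continuous function lies in $R$ iff it lies in their span on every fibre.*

*(iii) The weight of a path from $v\in K$ which ends with an exit in $E$ lies in the sum of the spaces whose labels contain $v$.*

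*(iv) If $v\in A$ is a position, then $1=\sum_{e\in E}\varphi_e m_{v,e}$ for some invariant $\varphi_e$.*

*Proof.* (i) By (3.1), a linear relation gives an identity $c+\sum_a\ell_a(h)/h(a)=0$ of rational functions on $H_\theta$, where $\ell_a$ is a combination of the $h(e)$, $e\in B_a$. The denominators are pairwise non-proportional, so $\ell_a$ vanishes where $h(a)=0$. By the minimality of $B_a$, the coefficients of $\ell_a$ are zero.

(ii) By (i) the coefficients are unique, and so constant on fibres. Since $\dim H_\theta$ is constant, near any regular value we can choose positive harmonic functions $h_i(\theta)$, continuous in $\theta$, such that evaluation at the points $\theta^{h_i(\theta)}$ determines the coefficients. They are then continuous by Cramer's rule.

(iii) Let $a$ be the room of $v$. On each fibre the weight is a multiple of $h(e)/h(a)$, and $h(e)$ is a combination of $h(a)$ and the $h(f)$, $f\in B_a$. The coefficient of $h(a)$ is zero unless $v\in A$. Now apply (ii).

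(iv) Choose a minimal $B\subseteq E$ with closure $A$. Express $h(v)$ in the independent forms $h(e)$, $e\in B$, and divide by $h(v)$. The resulting coefficients are continuous and constant on fibres, as in (ii). □

Say that a bounded function $G$ is *cleared* by $D$ if $G\beta\in V_{w_0}$ whenever the bounded function $\beta$ lies in $V_v$ for every $v\in D$. A function cleared by $D$ is cleared by any larger set. A constant is cleared by $D$ if it is zero or if $w_0\in D$. A function cleared by $\{w_\infty\}$ is identifiable.

**Lemma 5.** *Let $G=\sum_lG_lF_l$ be a bounded finite sum, where each $F_l$ lies in one of the spaces $P_{\rm const}$, $P_{\rm inv}$, $P_a$ for $K$ and $D$. If each $G_l$ is bounded and cleared by the label of that space, then $G$ is cleared by $D$.*

*Proof.* Let $\beta\in V_v$ for all $v\in D$. By Lemmas 3 and 4(iv), this also holds for positions $v\in A$. So the terms with $F_l\in P_{\rm const}$ are cleared by $D$, and we may subtract them.

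Let $\chi_N$ be the indicator that all the invariant coefficients in the remaining $F_l$ have modulus at most $N$. Then $\chi_NF_l$ is bounded. By the same lemmas, $\chi_NF_l\beta\in V_v$ for every $v$ in the label. (For $P_a$ we use the fact that $m_{a,e}/m_{v,e}$ is invariant when $v\in a$.) Hence $\chi_NG\beta\in V_{w_0}$. Let $N\to\infty$. □

**Proof of Theorem 3:**

*Sufficiency.* Let $G$ be a finite sum of products of bounded continuous functions on $K_1,\dots,K_j$. We show by induction on $j$ that $G$ is cleared by $D$ if its projection vanishes on every bad chain which starts from the base $D$ at $K_j$. For $j=0$ this is the statement about constants above.

Write $G=\sum_lG_lF_l$, with the $F_l$ linearly independent and each lying in one of the spaces for $K_j$. Each $G_l$ is a linear combination of the original bounded products on the earlier components. It satisfies the hypothesis with the label of $F_l$ as base.

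From the base $\emptyset$, every $P_a$ is zero and every other label is $\emptyset$. So $G_l=0$ when its label is $\emptyset$. The induction hypothesis and Lemma 5 now show that $G$ is cleared by $D$.

*Necessity.* Suppose that $F$ has non-zero projection on a bad chain, with spaces $P_j$, projections $\Pi_j$ and labels $D_j$. Choose linear functionals $\psi_j$ with $(\bigotimes_j\psi_j\Pi_j)F\ne0$. Let $L_j$ be the finite-dimensional space spanned by $1$ and by the projections, on all the spaces for $K_j$, of the $K_j$-factors of $F$.

By Lemma 4(ii) and finite dimensionality, there is a finite union $X_j$ of fibres, containing $\theta^*$, such that

- restriction to $X_j$ is injective on $L_j$, and
- a member of $L_j$ which agrees on $X_j$ with a member of $R$ lies in $R$.

The restrictions to $X_j$ of $P_{\rm const}$, $P_{\rm inv}$, the $P_a$ and $L_j\cap P_\emptyset$ are finite-dimensional and independent. So some linear functional $\nu_j$ on their sum equals $\psi_j\Pi_j$ on $L_j$, and annihilates each of $P_{\rm const}$, $P_{\rm inv}$, $P_a$ other than $P_j$. Like any functional on a finite-dimensional space of functions, it is a finite linear combination of point evaluations.

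We claim that $\nu_j\otimes\dots\otimes\nu_M$ annihilates the weight of every $v\to w_\infty$ path, whenever $v\in K_j\cup\dots\cup K_M\cup\{w_\infty\}$ and $v\notin D_j$. We use downward induction, starting from $D_{M+1}=\{w_\infty\}$.

- Suppose that $v\in K_j$. If the path leaves by an exit in $E$, then $\nu_j$ annihilates its $K_j$-factor, by Lemma 4(iii). Otherwise the path continues from a vertex outside $D_{j+1}$, and the induction hypothesis applies.
- Suppose that $v$ comes later. The $K_j$-factor is 1, which $\nu_j$ annihilates unless $P_j=P_{\rm const}$. In that case $v\notin D_{j+1}$, and the induction hypothesis applies.

As $w_0\notin D_1$, the finitely supported signed measure $\nu=\bigotimes_j\nu_j$ annihilates every $w_0\to w_\infty$ path weight, but not $F$. Since $\sum_\lambda\rho^\lambda\theta^\lambda=1$, its total mass is zero. Its positive and negative parts, normalised and combined with any $\rho$, are the required models. □

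**Lemma 6.** *Fix $K$ and $E$, restrict $n$ to $K$, and suppose that no origin or destination lies in $A$. Consider $\theta^n\Phi(g)$ over all pairs with $\theta\in\Theta_K^\circ$ and $g\in H_\theta(E)$ vanishing only on $A$. This function is constant iff $n$ is sure, and its value is then 1.*

*Proof.* We have $\theta^n\Phi(g)=\prod_e\big(\theta_e\,g(e^+)/g(e^-)\big)^{n_e}$ whenever the denominators are non-zero. If $n$ is sure, then $\theta_e\,g(e^+)=g(e^-)\ne0$ whenever $n_e>0$, so the value is 1.

Conversely, suppose that the function is constant. The constant is non-zero. Among all pairs with $\theta$ regular and $g\in H_\theta(E)$, choose one for which $g$ has the most distinct non-zero values. Then $g$ vanishes only on $A$. Call its level sets *blocks*, counting $A$ as the block of value zero even if it is empty.

By maximality, nearby pairs have the same blocks. They also have two further properties.

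1. Every nearby $\theta'$ belongs to a nearby pair, because $H_\theta(E)$ has constant dimension.
2. Every nearby $g'$ which is constant on blocks and zero on $A$ belongs to a nearby pair. Indeed, at a position whose successors all lie in one block, the harmonic equations already hold for $g'$. At any other position a small change of its probabilities restores the equation, and $\Theta_K^\circ$ is open.

Let $n_e>0$ and $w=e^-$. Keep $g$ fixed, and vary the probabilities at $w$ subject to $\sum_f\theta_f=1$ and $\sum_f\theta_f\,g(f^+)=g(w)$. Then $\theta^n$ is constant, and hence so is its affine factor $\theta_e$. So the indicator of $e$, among the edges $f$ leaving $w$, is a linear combination of $1$ and $g(f^+)$. It follows that all the other edges from $w$ lead into a single block $r_e$, and that at all nearby pairs

$$\theta_e=\frac{g(e^-)-g(r_e)}{g(e^+)-g(r_e)}. \tag{A.1}$$

Since $0<\theta_e<1$, the blocks of $e^-$ and $e^+$, and the block $r_e$, are distinct.

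Draw $n_e$ arrows from the unordered pair of blocks $\{e^+,r_e\}$ to the pair $\{e^-,r_e\}$. By property 2, substituting (A.1) into $\theta^n\Phi(g)$ gives a constant rational function of the block values. Every factor of $\Phi(g)$ is the difference of the values on a pair containing $A$. So, by unique factorisation, each pair not containing $A$ has as many incoming as outgoing arrows.

Suppose that some arrow meets a pair not containing $A$. Following arrows forwards and backwards, we find either a simple directed cycle, or a directed path whose two ends contain $A$ and whose interior consists of one or more distinct pairs not containing $A$. Let it have $j$ arrows.

Their sources are distinct. Two edges $e,f$ from one position give arrows with the same source $\{e^+,f^+\}$, so our arrows come from $j$ distinct positions. Each arrow introduces at most one new block, and the last introduces none. So at most $j+1$ blocks are involved.

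By (A.1), the $j$ corresponding probabilities are smooth functions of at most $j+1$ numbers, and are unchanged by affine transformations of those numbers. They therefore range over a set of dimension at most $j-1$. But by property 1 they fill an open subset of $\mathbb R^j$, a contradiction.

So both ends of every arrow contain $A$. This means that $r_e=A$ and $e^-\notin A$ whenever $n_e>0$, so $n$ is sure. □

**Proof of Theorem 2:** We find the projections of the factor of $\theta^n$ belonging to $K$. By (4.1) and Lemma 4(ii), this factor lies in $R$ iff, on every fibre,

$$\theta^n\,\Phi(h)=J(\theta)+\sum_a\frac{\ell_a(h)}{h(a)}, \tag{A.2}$$

where each $\ell_a$ is a combination of the $h(e)$, $e\in B_a$. The invariant function $J$ is then the sum of the projections on $P_{\rm const}$ and $P_{\rm inv}$.

Equation (A.2) requires the poles of $\Phi$ to be simple, so the origins must be distinct. It also requires the restriction of $h(a_i)\Phi(h)$ to the hyperplane $h(a_i)=0$ to be a combination of the $h(e)$, $e\in E$. These conditions suffice as well: after subtracting the resulting fractions we have a homogeneous rational function of degree zero without poles, which is constant.

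On that hyperplane, $h(a_i)\Phi(h)$ is a ratio of products of non-zero linear forms. By unique factorisation, it is a linear form iff each $h(a_j)$, $j\ne i$, cancels against a proportional factor $h(z_j)$. Proportionality there means that $z_j\subseteq\mathrm{cl}(a_i\cup a_j)$. The remaining factor $h(z_i)$ lies in the required span iff $z_i\subseteq\mathrm{cl}(E\cup a_i)$.

So the projection on $P_\emptyset$ is non-zero iff $n$ is not admissible. If $n$ is admissible, the projection on $P_a$ is non-zero iff $a$ is an origin.

Suppose that $n$ is admissible and no origin lies in $A$. Evaluating (A.2) at a function $g\in H_\theta(E)$ which vanishes only on $A$ gives $J(\theta)=\theta^n\Phi(g)$. So $J=0$ if some destination lies in $A$. Otherwise, by Lemma 6, $J=1$ if $n$ is sure, and $J$ is non-constant if it is not. A sure $n$ has no origin or destination in $A$, since $\theta_e\,g(e^+)=g(e^-)\ne0$ for its edges.

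Thus every move of the test leads to the label of a non-zero projection, and inadmissibility gives a non-zero projection with label $\emptyset$. A failed run therefore yields a bad chain on which $\theta^n$ has non-zero projection. Theorem 3 supplies the two models.

Conversely, when $n$ is admissible, the label of each non-zero projection contains a base to which the test can move. The only case not covered above is that of an origin lying in $A$, and then both $A$ and $D\cup A$ contain that origin. Lemma 5 and induction on $j$ now give the following: if no run from the base $D$ at $K_j$ fails, then $D$ clears the product of the factors of $\theta^n$ in $K_1,\dots,K_j$. So if $n$ passes, $\theta^n$ is identifiable.

Finally, the base produced by move 1 does not depend on $D$, and moves 2 and 3 exclude each other. The number of possible bases therefore grows at each component by at most its number of rooms. Closures are computable in polynomial time, and admissibility is checked by bipartite matchings. □

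**Proof of Theorem 4:** Let $F(\theta)$ be the manipulated probability of $\Lambda_y$ given $\theta$. Both $F$ and the path weights are affine in the probabilities at each position, so they extend to deterministic choices of edges.

*Necessity.* Suppose that $t$ satisfies (a) and (b). In the second case of (b), also fix a path from $w_0$ to $w$ in $\hat C$. Assign an edge to every confounded position as follows.

- An unmanipulated position on one of the chosen paths gets the edge used there, with the fork at $t$ taking precedence.
- Any other confounded position outside $D_t$ gets an edge which does not enter $D_t$.
- The remaining choices are arbitrary.

Let $\nu$ be the difference between the evaluations at the two fork edges at $t$. In the second case of (b), also take the difference between the two fork edges at $w$.

A free position outside $D_t$ has no edge into $D_t$. So an idle path consistent with the assignment cannot reach $t$ from $w_0$ in the first case, or from a fork edge at $w$ in the second. Hence $\nu$ annihilates every $w_0\to w_\infty$ path weight.

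If $\rho$ and $q$ are concentrated on the chosen paths, with the same precedence, then $\nu(F)=\pm1$. So $\nu(F)\ne0$ for nearby positive $\rho$ and $q$. On functions which are affine at each position, $\nu$ equals a finite linear combination of evaluations in $\Theta$. We obtain two models as in the proof of Theorem 3.

*Sufficiency.* We apply Theorem 3, each component now being one position. At a free position only $P_{\rm const}$ is non-zero. Its label adds the position to $D$ iff some edge enters $D$.

At a confounded position $v$, we have $P_{\rm inv}=0$. The label of $P_{\rm const}$ adds $v$ to $D$ iff all its edges enter $D$. Choose a reference edge $r$, outside $E$ if possible. Take $B_v=E\setminus\{r\}$, and let $P_\emptyset$ contain $\theta_e$ for each $e\notin E\cup\{r\}$. The projection of an affine function on $P_{\rm const}$ is then its value at $r$. The coefficient of each other $\theta_e$ is the difference between its values at $e$ and $r$.

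Suppose that $F$ has non-zero projection on a bad chain. As long as only constants have been chosen, the base contains every vertex processed. So some space $P_t$ is chosen before any $P_\emptyset$. Let $w$ be the first position processed at which $P_\emptyset$ is chosen, if there is one. Let $t$ be the last position at which its own space $P_t$ is chosen, before $w$ is processed or before the chain ends.

Both $t$ and $w$ are unmanipulated, since $F$ depends on their probabilities. After $t$, and until $w$ or the end of the chain, the base is the part of $D_t$ processed so far. Over this stretch, reference edges at positions outside $D_t$ avoid $D_t$. If $w$ exists, so do the two edges compared at $w$. If it does not, then $w_0\notin D_t$.

Hence $F$ has a non-zero difference at $t$, or double difference at $w$ and $t$, at a deterministic assignment which uses these reference edges. This difference is affine in $\rho$ and $q$ at each position, so we may take them to be deterministic too. Any two paths which meet then continue together.

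The two continuations from $t$ have different outcomes, so they form the fork in (a). If there is no $w$, the path from $w_0$ reaches $t$ within $\hat C_t$. Otherwise it reaches $w$, and exactly one of the two continuations from $w$ reaches $t$. These give a fork in $\hat C_t$. In either case (b) holds. □
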